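# Near-Minimax Regret for Projection-free Distributed Online Learning in Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional gradient methods let each of $n$ networked learners replace projections by one linear optimization per round. For convex Lipschitz losses, the best known regret bound has leading term $nT^{3/4}$, so it gains nothing from the $n$ oracle calls available in each round. In this paper, we propose an algorithm that pools these simultaneous calls, and we show that the possible gain is governed by the Gaussian width $w$ of the decision set. On networks of polylogarithmic diameter, we determine the minimax regret for all $n$, $T$ and $w$. Up to logarithmic factors, it is

$$n\sqrt T+\min\{(nT)^{3/4},\,w^{1/3}(nT)^{2/3}\}+n\min\{T^{3/4},\,w^{1/2}T^{1/4}\}.$$

We also give upper and lower bounds for every connected graph of diameter $\Delta$. They match up to logarithmic factors when $w\le\sqrt{T/\Delta}$ or $w\ge T$.

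## 1. Introduction

Linear optimization over a structured convex set is often far cheaper than projection. This observation underlies the conditional gradient method (Frank & Wolfe, 1956) and its online version (Hazan & Kale, 2012). Zhang et al. (2017) carried the method to networks. Their distributed online conditional gradient (D-OCG) algorithm has regret $O(T^{3/4})$, with a coefficient depending on the network size $n$ and the spectral gap $\rho$. Wan et al. (2022) reduced its communication. The best general bound we know is $O(nT^{3/4}+n\rho^{-1/4}\sqrt{T\log n})$, due to Wan et al. (2025). For smooth and oblivious losses, the first term can be lowered to $nT^{2/3}$ (Wan et al., 2026).

However, these bounds are no better than if the whole network made a single oracle call per round. A single learner with $n$ *sequential* calls per round has minimax regret $\Theta(\sqrt T+T^{3/4}n^{-1/4})$ (Aggarwal, 2026; Weibel et al., 2026; see also Sinha, 2026). The algorithms attaining this rate choose each query after seeing the previous answer. In a network, the $n$ calls of a round are *simultaneous*, so these results leave open whether they help.

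We answer this question with the distributed online smoothed conditional gradient (D-OSCG) algorithm. It keeps the limit of one call per learner and round, and it allows nonsmooth losses and adaptive adversaries. It replaces $nT^{3/4}$ by $\min\{(nT)^{3/4},w^{1/3}(nT)^{2/3}\}$, plus a price for simultaneity, which is $nw^{1/2}T^{1/4}$ on well-connected graphs. We prove that both terms are necessary. For sufficiently wide sets, no number of learners can beat $nT^{3/4}$, so any improvement must involve a parameter such as $w$.

Several ingredients are borrowed. Smoothing the leader comes from Kalai & Vempala (2005), Abernethy et al. (2014) and Hazan & Minasyan (2020). Dubois-Taine et al. (2022) accelerate a smoothed dual to parallelize offline Frank–Wolfe for smooth objectives. Reusing Gaussian queries at nearby points is due to Bubeck et al. (2019) and Carmon et al. (2023). Charging the cost of inner loops to an acceleration potential follows Monteiro & Svaiter (2013) and Kovalev & Gasnikov (2022). Our rule for narrow sets adapts the lazy leader of Kalai & Vempala (2005) and recursive variance reduction (Cutkosky & Orabona, 2019). The sources of the lower-bound constructions are given in Section 4.

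## 2. Preliminaries

We state the problem and then recall the two smoothing operations used by the algorithm.

### 2.1. Distributed Online Convex Optimization

The learners are the $n$ nodes of a connected graph. Let $\Delta$ be its diameter, with $\Delta=1$ if $n=1$. They share a compact convex set $\mathcal K\subset\mathbb R^m$ of diameter at most $D$, a point $x_0\in\mathcal K$, and an oracle $v(\zeta)\in\arg\max_{x\in\mathcal K}\langle\zeta,x\rangle$.

In round $t$, learner $i$ plays $x_i(t)\in\mathcal K$. It then receives a convex $L$-Lipschitz loss $f_{t,i}$ and a subgradient $g_i(t)$ at $x_i(t)$ with $\|g_i(t)\|\le L$. It makes at most one oracle call, and finally exchanges messages with its neighbors. Losses may depend on all past events and on the current decisions. Message length is unrestricted, and we report what the algorithm uses. As in Zhang et al. (2017), the regret of learner $i$ is

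$$R_T(i)=\max_{x\in\mathcal K}\sum_{t=1}^T\sum_{j=1}^n\big(f_{t,j}(x_i(t))-f_{t,j}(x)\big).$$

Let $\xi$ denote a standard Gaussian vector, and let $w\ge1$ be a known number with

$$\mathbb E\max_{x\in\mathcal K}\langle\xi,x\rangle\le wD .$$

This excludes no set, because $w=\sqrt m$ is always valid. A polytope with $S\ge2$ vertices admits $w=\sqrt{2\ln S}$. The nuclear norm ball of $d_1\times d_2$ matrices admits $w=(\sqrt{d_1}+\sqrt{d_2})/2$.

Outside the theorem statements, we rescale and translate so that $L=D=1$ and $x_0=0$. We put $\ell=\lceil2\ln(3nT)\rceil\ge3$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only.

### 2.2. Gaussian Smoothing

For $\nu\ge0$, let

$$\Psi(u)=\mathbb E\max_{x\in\mathcal K}\langle u+\nu\xi,x\rangle .$$

This function is convex and 1-Lipschitz. It satisfies $\Psi(0)\le\nu w$ and $\Psi(u)\ge\langle u,x\rangle$ for $x\in\mathcal K$. The point $\mathbb E\,v(u+\nu\xi)\in\mathcal K$ is a subgradient at $u$.

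For $\nu>0$, let $\phi_u$ be the density of $u+\nu\xi$. By Pinsker's inequality, $\phi_u$ and $\phi_{u'}$ have total variation distance at most $\|u-u'\|/(2\nu)$. Hence $\Psi$ has a $1/(2\nu)$-Lipschitz gradient.

### 2.3. The Moreau Envelope

For $\eta>0$, define

$$F_z(u)=\Psi(u)+\tfrac\eta2\|u-z\|^2,\qquad M(z)=\min_uF_z(u),\qquad \Gamma(u,z)=F_z(u)-M(z),$$

and let $u_z$ minimize $F_z$. It is standard that $M$ is convex and that $\nabla M(z)=\eta(z-u_z)\in\partial\Psi(u_z)$ is $\eta$-Lipschitz. Strong convexity gives $\Gamma(u,z)\ge\frac\eta2\|u-u_z\|^2$. Since $\Psi$ is 1-Lipschitz, $\|\nabla M\|\le1$ and $\Gamma(0,0)\le1/(2\eta)$. Expanding $F_{z'}(u)$ and using the convexity of $M$ gives

$$\Gamma(u,z')\le\Gamma(u,z)+\eta\|u-u_z\|\,\|z'-z\|+\tfrac\eta2\|z'-z\|^2.\tag{1}$$

## 3. Distributed Online Smoothed Conditional Gradient

We describe the algorithm first and then analyze its regret.

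### 3.1. Algorithm

Choose a *root* and $N$ *workers* within $r$ hops of it, where $1\le r\le\Delta$. The choice $N=n$, $r=\Delta$ is always available. Set

$$k=Nr,\qquad \tau=(6\ell+2)r,\qquad \delta=\nu/(2\sqrt\ell).$$

**Decisions.** Let $\bar g(t)=\frac1n\sum_ig_i(t)$ and $Z_t=-\sum_{s\le t}\bar g(s)$, with $Z_t=0$ for $t\le0$. Subgradients are summed along a shortest-path tree, so the root knows $Z_{t-\Delta}$ at the start of round $t$.

The root works in epochs. Epoch $b$ starts in round $t_b$, with $t_1=1$, and lasts $\tau_b\ge\tau$ rounds. During it, the root uses the fixed vector $z_b=Z_{t_b-\Delta}$ and broadcasts a point $y_b\in\mathcal K$. In round $t$, every learner plays the point broadcast in round $t-\Delta$, or $0$ if $t\le\Delta$.

**Batches.** To order a *batch with anchor $c$*, the root sends $c$ to the workers. Each worker spends $6\ell r$ rounds querying independent points $\zeta\sim\phi_c$, and the pairs $(\zeta,v(\zeta))$ are relayed back. A batch takes $\tau$ rounds and contains $6\ell k$ pairs. Each epoch makes $k$ requests to the following sampler.

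> **Algorithm 1** Sample$(a)$
>
> 1. If this is the first request of the epoch, or the current anchor $c$ has $\|a-c\|>\delta$, replace the batch by a new one with anchor $c=a$.
> 2. Let $A=\{\zeta:\phi_a(\zeta)\le3\phi_c(\zeta)\}$, and draw $\zeta_0\sim\phi_a$.
> 3. If $\zeta_0\in A$, take $6\ell$ unused pairs. Accept each independently with probability $\mathbf 1_A(\zeta)\phi_a(\zeta)/(3\phi_c(\zeta))$, and return the first accepted pair.
> 4. If nothing was returned, declare a *miss* and return $\zeta_0$ without its oracle answer.

The root uses one of two update rules throughout. Both start from $u_1=y_1=0$.

> **Algorithm 2** Epoch $b$ of D-OSCG, Rule A
>
> 1. $a_1=(1-\theta)u_b+\theta(z_b-y_b/\eta)$.
> 2. For $i=1,\dots,k$:
>    - Get $\zeta_i$ and $v_i=v(\zeta_i)$ from Sample$(a_i)$. After a miss, the root spends one round computing $v_i$ itself.
>    - $a_{i+1}=a_i-h(v_i-y_b)$.
> 3. $u_{b+1}=\frac1k\sum_{i\le k}a_i$ and $y_{b+1}=y_b+\theta\big(\frac1k\sum_{i\le k}v_i-y_b\big)$.

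The parameters of Rule A are

$$H=\max\Big\{64\ell\tau,\ \Delta,\ \sqrt{\tfrac{\tau T}k},\ \tfrac{\ell w\tau^{3/2}}{\sqrt T}\Big\},\quad \theta=\frac\tau H,\quad \eta=\frac1{\sqrt{HT}},\quad h=\frac{2\theta^2}{\eta k},\quad \nu=128\ell\tau\sqrt\theta .$$

Rule A also has a *serial mode* without batches. There $k=\tau=\tau_b=1$, $\nu=0$ and $H=\max\{\Delta,\sqrt T\}$, and the root computes $v_1=v(a_1)$. The formulas for $\theta,\eta,h$ are unchanged.

> **Algorithm 3** Epoch $b$ of D-OSCG, Rule B
>
> 1. Let $a_1=u_b$. Let $\tilde y_1$ be the last $\tilde y$ of the previous epoch, or $0$ if $b=1$.
> 2. For $i=1,\dots,k$:
>    - $a_{i+1}=a_i+hd_i$, where $d_i$ is the unit vector along $\eta(z_b-a_i)-\tilde y_i$ (any unit vector if this is zero).
>    - Get $\zeta_i$ from Sample$(a_{i+1})$, and set $\alpha_i=1-(1-\gamma)\phi_{a_i}(\zeta_i)/\phi_{a_{i+1}}(\zeta_i)$.
>    - If there is no miss and $0\le\alpha_i\le2\gamma$, set $\tilde y_{i+1}=\tilde y_i+\alpha_i(v(\zeta_i)-\tilde y_i)$. Otherwise set $\tilde y_{i+1}=\tilde y_i$.
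> 3. $u_{b+1}=a_{k+1}$ and $y_{b+1}=\frac1k\sum_{i\le k}\tilde y_i$.

The parameters of Rule B are

$$\eta=\frac1{\sqrt{(\Delta+\tau)T}},\quad h=\frac{2\tau}k,\quad \nu=\sqrt\ell\max\Big\{12\tau,\ \frac{(T/w)^{2/3}}{N^{1/3}}\Big\},\quad \gamma=\frac{3\sqrt\ell\,h}\nu\le\frac12 .$$

D-OSCG uses Rule B if $w\le\min\{\sqrt{T/r},(NT)^{1/4}\}$, and Rule A otherwise. Every decision is a convex combination of $0$ and oracle answers, so it is feasible. No learner makes two calls in one round.

### 3.2. Analysis

**Theorem 1.** *For every connected graph and every learner $i$, D-OSCG satisfies*

$$\mathbb E R_T(i)\lesssim \ell^{3/2}\,nLD\left(\sqrt{\Delta T}+\min\Big\{\frac{T^{3/4}}{N^{1/4}},\frac{w^{1/3}T^{2/3}}{N^{1/3}}\Big\}+w^{1/2}r^{3/4}T^{1/4}\right).$$

*Its serial mode is deterministic and satisfies $R_T(i)\lesssim nLD(\sqrt{\Delta T}+T^{3/4})$.*

**Remark.** (1) For $n\ge2$ we have $\Delta=O(\rho^{-1/2}\log n)$, because a Chebyshev polynomial of that degree in the gossip matrix has only positive entries. Thus the better of the two bounds, which can be selected in advance, is never worse in order than that of Wan et al. (2025).

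(2) With $N=n$ and $T\ge w^2\Delta$, the regret is $\tilde O(w^{1/3}(nT)^{2/3}+n\sqrt{\Delta T})$. This lowers the exponents of both $n$ and $T$ in the leading term. For any $w\le T$ and any graph, using the $N=\min\{n,\lfloor\sqrt{T/w}\rfloor\}$ nodes nearest the root divides the term $nT^{3/4}$ by $N^{1/4}$, up to logarithms.

(3) The root performs $O(Nm)$ amortized arithmetic per round. If $r=1$, as on the complete graph, each edge carries $O(1)$ vectors per round, as in D-OCG. If $r>1$, an edge may relay $O(N)$ vectors per round, which is more than gossip uses.

We begin by comparing the decisions with the gradients of $M$. Extend the game by zero losses after round $T$, and put

$$B=\lceil T/\tau\rceil,\qquad e_b=y_b-\nabla M(z_b).$$

Note that $z_1=0$ and $\|z_{b+1}-z_b\|\le\tau_b$.

**Lemma 1.** *Under either rule,*

$$\frac{R_T(i)}n\le\nu w+\frac1{2\eta}+3\eta\Delta T+\Delta+\sum_{b=1}^B\big(\tau_b\|e_b\|+\eta\tau_b^2\big).$$

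*Proof.* All learners play a common point $x(t)$, so $R_T(i)\le n\max_x\sum_t\langle\bar g(t),x(t)-x\rangle$. Smoothness of $M$ gives

$$M(Z_t)\le M(Z_{t-1})-\langle\bar g(t),\nabla M(Z_{t-1})\rangle+\eta/2 .$$

Also $M(0)\le\nu w$, and $\Psi(u)\ge\langle u,x\rangle$ implies $M(Z_T)\ge\langle Z_T,x\rangle-1/(2\eta)$. Therefore

$$\sum_t\langle\bar g(t),\nabla M(Z_{t-1})-x\rangle\le\nu w+\frac1{2\eta}+\frac{\eta T}2 .$$

It remains to add $\sum_t\|x(t)-\nabla M(Z_{t-1})\|$. The first $\Delta$ terms are at most 1 each. If round $t-\Delta$ lies in epoch $b$, the term is at most $\|e_b\|+\eta(\tau_b+2\Delta)$. □

The computation within an epoch does not use the losses that arrive during it. In what follows, "the past" means the history before the epoch together with the randomness already used by the sampler.

**Lemma 2.** *Given the past, the point returned by Sample$(a)$ has density exactly $\phi_a$. A miss has probability at most $2e^{-2\ell}\le k^{-2}$.*

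*Proof.* The unused query points are independent of the past and have density $\phi_c$. Given $\zeta_0\in A$, both an accepted point and $\zeta_0$ have law $\phi_a$ conditioned on $A$, and acceptance is independent of $\zeta_0$. Given $\zeta_0\notin A$, the output is $\zeta_0$. This proves the first claim.

For $\zeta_0=a+\nu\xi$, we have

$$\ln\frac{\phi_a(\zeta_0)}{\phi_c(\zeta_0)}=\frac{\langle\xi,a-c\rangle}\nu+\frac{\|a-c\|^2}{2\nu^2}.$$

As $\|a-c\|\le\nu/(2\sqrt\ell)$, this is at most $1+1/(8\ell)<\ln3$ if $\langle\xi,a-c\rangle\le\nu$. The latter fails with probability at most $e^{-2\ell}$. Each pair is therefore accepted with probability at least $(1-e^{-2\ell})/3$, and all $6\ell$ are rejected with probability at most $e^{-2\ell}$. Finally, $k\le n^2\le e^\ell/9$. □

We now treat Rule A. Put $\lambda=\eta/\theta^2$, so that $\lambda hk=2$. The inequality $H^2\ge\tau T/k$ gives, in both modes,

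$$kh^2\le4\theta\tau^2,\qquad h\le2\eta\tau^2/\theta.\tag{2}$$

Our potential is

$$\mathcal E(u,y,z)=\Gamma(u,z)+\frac{\|y-\nabla M(z)\|^2}{2\eta},\qquad \mathcal E_b=\mathcal E(u_b,y_b,z_b),\qquad \mathcal E_b^+=\mathcal E(u_{b+1},y_{b+1},z_b).$$

Write $\mathbb E_b$ for expectation given the history before epoch $b$.

**Lemma 3.** *Under Rule A, in either mode,*

$$\mathbb E_b\mathcal E_b^+\le(1-\theta)\mathcal E_b+\frac h2-\frac\lambda8\mathbb E_b\|a_{k+1}-a_1\|^2+\frac{\lambda\theta}2\mathbb E_b\|u_{b+1}-a_1\|^2 .$$

*Proof.* Put $p=z_b-y_b/\eta$, $u^*=u_{z_b}$ and $\psi(a)=\Psi(a)-\langle y_b,a\rangle$. Then $u^*-p=e_b/\eta$. Moreover, $F_{z_b}$ differs by a constant from $\tilde F=\psi+\frac\eta2\|\cdot-p\|^2$.

Let $s=\frac1k\sum_i(v_i-y_b)$ and $a=(1-\theta)u_b+\theta u^*$, so that $a-a_1=\theta e_b/\eta$. Expanding $\|ks\|^2$ and using $\|v_i-y_b\|\le1$, we get

$$\frac1k\sum_i\langle v_i-y_b,a_i-a_1\rangle=-\frac hk\sum_{j<i}\langle v_i-y_b,v_j-y_b\rangle\le\frac h2-\frac{\|s\|^2}\lambda .$$

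The conditional mean of $v_i-y_b$ is a subgradient of $\psi$ at $a_i$. By convexity,

$$\mathbb E_b\psi(u_{b+1})\le\psi(a)+\frac h2-\mathbb E_b\Big[\frac{\|s\|^2}\lambda+\frac\theta\eta\langle s,e_b\rangle\Big].$$

We combine this with three relations:

$$\psi(a)\le(1-\theta)\psi(u_b)+\theta\Big(\tilde F(u^*)-\frac{\|e_b\|^2}{2\eta}\Big),$$

$$\frac{\|e_b+\theta s\|^2}{2\eta}=\frac{\|e_b\|^2}{2\eta}+\frac\theta\eta\langle s,e_b\rangle+\frac{\|s\|^2}{2\lambda},$$

$$\frac\eta2\|u_{b+1}-p\|^2\le(1-\theta)\frac\eta2\|u_b-p\|^2+\frac\eta{2\theta}\|u_{b+1}-a_1\|^2 .$$

The first is convexity of $\psi$. The third is convexity of the squared norm, applied to $u_{b+1}-p=(1-\theta)(u_b-p)+\theta\cdot\frac{u_{b+1}-a_1}\theta$. Adding and subtracting $\tilde F(u^*)$ gives

$$\mathbb E_b\mathcal E_b^+\le(1-\theta)\mathcal E_b+\frac h2-\frac{\mathbb E_b\|s\|^2}{2\lambda}+\frac\eta{2\theta}\mathbb E_b\|u_{b+1}-a_1\|^2 .$$

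Now use $a_{k+1}-a_1=-2s/\lambda$ and $\eta/\theta=\lambda\theta$. □

The negative term in Lemma 3 will pay for the additional batches. To count them, consider the noiseless path $\bar a_1=a_1$, $\bar a_{i+1}=\bar a_i-h\nabla\psi(\bar a_i)$. Its length $\Lambda=\sum_{i\le k}\|\bar a_{i+1}-\bar a_i\|$ is determined before the epoch.

**Lemma 4.** *Under Rule A with batches:*

1. $\Lambda^2\le2\ell\|\bar a_{k+1}-a_1\|^2$;
2. $\mathbb E_b\|a_i-\bar a_i\|^2\le kh^2$ *for all* $i\le k+1$;
3. $\mathbb E_b\tau_b^2\le18\tau^2+8\tau^2\Lambda^2/\delta^2$.

*Proof.* By (2), we have $h\le\nu$ and $\delta^2=4096\ell\theta\tau^2\ge1024\ell kh^2$.

*Part 1.* Let $l_i=\|\bar a_{i+1}-\bar a_i\|$. Smoothness gives $\psi(\bar a_i)-\psi(\bar a_{i+1})\ge3l_i^2/(4h)$. Hence

$$\frac3{4h}\sum_iil_i^2\le\sum_i\big(\psi(\bar a_i)-\psi(\bar a_{k+1})\big)\le\sum_i\langle\nabla\psi(\bar a_i),\bar a_i-\bar a_{k+1}\rangle=\frac{\|\bar a_{k+1}-a_1\|^2+\sum_il_i^2}{2h}.$$

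So $\sum_iil_i^2\le2\|\bar a_{k+1}-a_1\|^2$. The claim follows from Cauchy–Schwarz and $\sum_{i\le k}1/i\le\ell$.

*Part 2.* The map $a\mapsto a-h\nabla\psi(a)$ is nonexpansive, since $\psi$ is convex and $1/(2\nu)$-smooth. Thus $\omega_i=a_i-\bar a_i$ satisfies $\omega_{i+1}=\omega_i'+\chi_i$, where $\omega_i'$ is determined by the past and $\|\omega_i'\|\le\|\omega_i\|$. The noise $\chi_i=h(\nabla\Psi(a_i)-v_i)$ has conditional mean zero and norm at most $h$. Consequently

$$\|\omega_{i+1}\|^2\le\|\omega_i\|^2+2\langle\omega_i',\chi_i\rangle+h^2,$$

and taking expectations proves the claim.

*Part 3.* Stop the martingale $\sum_i2\langle\omega_i',\chi_i\rangle$ when $\|\omega_i\|$ first exceeds $\delta/4$. Its increments are bounded by $\delta h/2$. If it is stopped, its value is at least $\delta^2/16-kh^2\ge\delta^2/32$. By Azuma's inequality, this has probability at most

$$\exp\big(-\delta^2/(512kh^2)\big)\le e^{-2\ell}\le k^{-2}.$$

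In that event the epoch uses at most $k$ batches. Otherwise, the noiseless path travels more than $\delta/2$ between consecutive anchors, so there are at most $1+2\Lambda/\delta$ batches. By Lemma 2, the number $X$ of misses satisfies $\mathbb E_bX^2\le k\,\mathbb E_bX\le1$. Minkowski's inequality gives $(\mathbb E_b\tau_b^2)^{1/2}\le\tau(3+2\Lambda/\delta)$, and squaring proves the claim. □

We can now bound the regret of Rule A.

**Lemma 5.** *Under Rule A, in either mode, $\mathbb ER_T(i)\lesssim n\sqrt{HT}$.*

*Proof.* Assume $H\le T$, since otherwise $R_T(i)\le nT$ suffices. By (1), the Lipschitz property of $\nabla M$ and Young's inequality,

$$\begin{aligned}\mathcal E_{b+1}&\le\mathcal E_b^++\big(\eta\|u_{b+1}-u_{z_b}\|+\|y_{b+1}-\nabla M(z_b)\|\big)\tau_b+\eta\tau_b^2\\&\le(1+\theta/2)\,\mathcal E_b^++3\eta\tau_b^2/\theta .\end{aligned}\tag{3}$$

With batches, parts 1 and 2 of Lemma 4 give

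$$\mathbb E_b\|a_{k+1}-a_1\|^2\ge\frac{\Lambda^2}{4\ell}-kh^2,\qquad \mathbb E_b\|u_{b+1}-a_1\|^2\le2\Lambda^2+2kh^2 .$$

Since $\lambda hk=2$ and $\theta\le1/(64\ell)$, Lemma 3 becomes

$$\mathbb E_b\mathcal E_b^+\le(1-\theta)\mathcal E_b+h-\frac{\lambda\Lambda^2}{64\ell}.$$

Part 3 of Lemma 4 gives

$$\frac{4\eta}\theta\mathbb E_b\tau_b^2\le\frac{72\eta\tau^2}\theta+\frac{\lambda\Lambda^2}{128\ell}.$$

Insert both bounds in (3). The terms in $\Lambda^2$ have a nonpositive sum, so (2) yields

$$\mathbb E_b\Big[\mathcal E_{b+1}+\frac\eta\theta\tau_b^2\Big]\le\Big(1-\frac\theta2\Big)\mathcal E_b+\frac{76\eta\tau^2}\theta.\tag{4}$$

In serial mode, $u_{b+1}=a_1$ and $\tau_b=1$, so (4) follows directly from Lemma 3, (2) and (3).

Sum (4) over $b$, using $\mathcal E_1\le1/\eta$ and $B\tau\le2T$:

$$\sum_{b\le B}\mathbb E\Big[\frac\theta2\mathcal E_b+\frac\eta\theta\tau_b^2\Big]\le\frac1\eta+152\eta HT=153\sqrt{HT}.$$

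As $\tau_b\|e_b\|\le\frac\theta2\mathcal E_b+\frac\eta\theta\tau_b^2$, the sum in Lemma 1 has expectation at most $306\sqrt{HT}$. The choice of $H$ ensures $\nu w\le128\sqrt{HT}$ and $\Delta\le H$, which bounds the other terms. □

We turn to Rule B, and assume $\Delta+\tau\le T$ until Lemma 7. The points $a_i$ move by at most $kh=2\tau\le\delta$ in an epoch. Each epoch therefore uses one batch, and $\tau_b=\tau$. The random step sizes make $\tilde y_i$ follow $\nabla\Psi(a_i)$ without lag.

**Lemma 6.** *Number the inner steps of the first $B$ epochs consecutively, and let $\varepsilon_j=\tilde y_j-\nabla\Psi(a_j)$. Then*

$$\mathbb E\|\varepsilon_j\|\le(1-\gamma)^{j-1}+1/T+2\sqrt\gamma .$$

*Proof.* Condition on the past. By Lemma 2 and a change of measure,

$$\mathbb E\alpha_j=\gamma,\qquad \mathbb E[\alpha_jv(\zeta_j)]=\nabla\Psi(a_{j+1})-(1-\gamma)\nabla\Psi(a_j).$$

If the step were always taken, $\varepsilon_{j+1}$ would thus have mean $(1-\gamma)\varepsilon_j$.

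The log-ratio $\ln(\phi_{a_j}/\phi_{a_{j+1}})(\zeta_j)$ is Gaussian with mean $-h^2/(2\nu^2)$ and standard deviation $h/\nu\le1$. With probability at least $1-2e^{-2\ell}$, it lies in $[-\gamma,\gamma]$, which implies $0\le\alpha_j\le2\gamma$. Including misses, the step is skipped with probability at most $4e^{-2\ell}$. Moreover, $(\mathbb E\alpha_j^2)^{1/2}\le1+e^{h^2/(2\nu^2)}\le3$. By Cauchy–Schwarz, skipping changes the mean by at most $6e^{-\ell}\le(nT)^{-2}$.

Hence $\varepsilon_{j+1}-(1-\gamma)\varepsilon_j$ is a bias of norm at most $(nT)^{-2}$ plus a martingale difference of second moment at most $4\gamma^2$. Unroll this recursion, using $\|\varepsilon_1\|\le1$, $Bk\le nT$ and $\sum_{j\ge0}(1-\gamma)^{2j}\le1/\gamma$. □

**Lemma 7.** *Let $U=w^{1/3}T^{2/3}N^{-1/3}$. Under Rule B,*

$$\mathbb ER_T(i)\lesssim n\Big(\sqrt{(\Delta+\tau)T}+\sqrt\ell\,w\tau+\sqrt\ell\,U\Big).$$

*Proof.* The claim is trivial if $\Delta+\tau>T$. Otherwise, fix an epoch, and put $u^*=u_{z_b}$ and $\kappa_i=\|\nabla F_{z_b}(a_i)\|$. We have

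$$\nabla F_{z_b}(a_i)=\big(\nabla\Psi(a_i)-\nabla\Psi(u^*)\big)+\eta(a_i-u^*).$$

The two summands have a nonnegative inner product, so each has norm at most $\kappa_i$. Let $\bar\kappa_b$ and $\bar\varepsilon_b$ be the averages of $\kappa_i$ and $\|\varepsilon_i\|$ over the epoch. Since $\nabla\Psi(u^*)=\nabla M(z_b)$,

$$\|e_{b+1}\|\le\bar\kappa_b+\bar\varepsilon_b+\eta\tau,\qquad \eta\|u_{b+1}-u^*\|\le\bar\kappa_b+2\eta\tau.\tag{5}$$

The direction $d_i$ is opposite to $\nabla F_{z_b}(a_i)+\varepsilon_i$. Smoothness therefore gives

$$F_{z_b}(a_{i+1})\le F_{z_b}(a_i)-h\kappa_i+2h\|\varepsilon_i\|+\frac{h^2}2\Big(\frac1{2\nu}+\eta\Big).$$

Sum over $i$, using $kh=2\tau$ and $h/(2\nu)\le\gamma$, and then apply (1) and (5):

$$\Gamma(u_{b+1},z_{b+1})\le\Gamma(u_b,z_b)-\tau\bar\kappa_b+\tau(4\bar\varepsilon_b+\gamma+5\eta\tau).$$

By Lemma 6 and $\tau/(k\gamma)\le\nu$, we have $\tau\sum_b\mathbb E\bar\varepsilon_b\le\nu+2+4T\sqrt\gamma$. Telescoping the last display and using (5) and $\|e_1\|\le1$, we obtain

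$$\tau\sum_{b\le B}\mathbb E\|e_b\|\lesssim\tau+\frac1\eta+\eta\tau T+\nu+T\sqrt\gamma .$$

Finally, $\tau/k\le7\ell/N$ gives $\gamma\le42\ell\,(w/(NT))^{2/3}$, so $T\sqrt\gamma\lesssim\sqrt\ell\,U$. Also $\nu\le\nu w\le\sqrt\ell\,(12w\tau+U)$. Lemma 1 now gives the claim. □

**Proof of Theorem 1.** The serial bound is Lemma 5 with $H=\max\{\Delta,\sqrt T\}$. For the main bound, put $U'=T^{3/4}N^{-1/4}$. Note that $U\le U'$ exactly when $w\le(NT)^{1/4}$, and that $\tau\le7\ell r$.

If Rule B is used, then $U\le U'$ and $wr\le\sqrt{rT}\le\sqrt{\Delta T}$. Lemma 7 gives the result.

If Rule A is used, Lemma 5 gives

$$\mathbb ER_T(i)\lesssim\ell^{5/4}n\big(\sqrt{\Delta T}+U'+w^{1/2}r^{3/4}T^{1/4}\big).$$

Either $U'\le U$, and we are done, or $w>\sqrt{T/r}$. In the latter case, $U'^4=U^3T/w\le U^3\sqrt{rT}$, so $U'\le\max\{U,\sqrt{\Delta T}\}$. This again gives the result. □

## 4. Lower Bounds

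We now consider all algorithms, possibly randomized, that access $\mathcal K$ only through the oracle. They know the graph and $T,L,D,w,m,x_0$. They must be almost surely feasible on every instance consistent with these data. Computation and message length are unlimited.

**Theorem 2.** *Fix a connected graph, $T\ge\Delta$ and $w\ge1$. For every such algorithm, there are a dimension, a decision set with its oracle, a fixed loss sequence and a learner $i$ such that*

$$\mathbb ER_T(i)\gtrsim \frac{LD}{\sqrt\ell}\Big(n\sqrt{\Delta T}+\min\{(nT)^{3/4},w^{1/3}(nT)^{2/3}\}+n\min\{T^{3/4},w^{1/2}T^{1/4}\}\Big).$$

**Remark.** Theorem 1, with $N=n$ or in serial mode, matches this up to logarithmic factors in three cases:

- for all $w$, if $\Delta$ is polylogarithmic in $nT$, as on complete graphs, hypercubes and expanders;
- on every graph, if $w\le\sqrt{T/\Delta}$;
- on every graph, if $w\ge T$.

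Without any restriction on the width, Lemmas 9 and 11 show that the minimax regret is $\Theta(nLD(\sqrt{\Delta T}+T^{3/4}))$ on every graph.

The three terms reflect the delay, the number of calls, and their simultaneity. We treat them in turn, with notation local to each proof. All losses below are defined on the whole space. We first record a version of an observation of Aggarwal (2026).

**Lemma 8.** *Let $\mathcal K$ be a valid set that is the convex hull of a finite list beginning with $x_0$. Let the oracle return the first maximizer in the list. For fixed losses, almost surely every decision lies in the convex hull of $x_0$ and the answers of earlier rounds.*

*Proof.* Each sublist containing $x_0$ defines a valid instance with the same tie-breaking. There are finitely many sublists, so for almost every random seed the algorithm is feasible on all of them. Fix such a seed, and take the sublist formed by $x_0$ and the answers before round $t$. The run on this sublist is identical up to the decisions of round $t$. Those decisions therefore lie in its hull. □

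The first term follows from the delay argument of Wan et al. (2025).

**Lemma 9.** *Some instance forces $\mathbb ER_T(i)\gtrsim n\sqrt{\Delta T}$.*

*Proof.* Let $d=\lceil\Delta/2\rceil$. If $n\ge2$, one endpoint $i$ of a diameter has a set $I$ of at least $n/2$ nodes at distance at least $d$. If $n=1$, take $I=\{i\}$.

Let $\mathcal K=[0,1]$, and use $\lfloor T/d\rfloor$ phases of $d$ rounds. In phase $b$, the nodes of $I$ receive the loss $\chi_bx$, where the $\chi_b$ are independent uniform signs. All other losses vanish. The decisions of $i$ in phase $b$ are independent of $\chi_b$. By Khintchine's inequality, its expected regret is

$$\tfrac12|I|\,d\;\mathbb E\Big|\sum_b\chi_b\Big|\gtrsim n\sqrt{dT}.\qquad\square$$

For the second term, we use the product of a cube and a simplex, as in Aggarwal (2026). We scale the cube to control the width and use a different loss.

**Lemma 10.** *With $Q=nT$, some instance forces $\mathbb ER_T(i)\gtrsim\ell^{-1/2}\min\{Q^{3/4},w^{1/3}Q^{2/3}\}$.*

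*Proof.* Put

$$w_0=\min\{w,Q^{1/4}\},\qquad \epsilon=(w_0/Q)^{1/3},\qquad B=\lceil w_0/\epsilon\rceil,\qquad S=\lceil144/\epsilon^2\rceil .$$

Then $w_0\epsilon\le1$ and $BS\ge144Q$, and the minimum in the statement equals $Q\epsilon$. If $B>T$, then $\epsilon^{-2}>T$, so $Q\epsilon\le n\sqrt T$ and Lemma 9 suffices. Assume $B\le T$, and let

$$\mathcal K=[0,\epsilon/8]^B\times\Big\{p\in\mathbb R^S_{\ge0}:\sum_lp_l=\tfrac12\Big\}.$$

List its vertices in any order, and let $x_0$ be the first. The diameter is at most 1. The Gaussian width is at most $w_0/4+\frac12\sqrt{2\ln S}\le2\sqrt\ell\,w$. Shrinking the instance by $2\sqrt\ell$ makes it valid. It therefore suffices to prove regret $\gtrsim Q\epsilon$ at the present scale, for decisions that obey Lemma 8.

Draw $\chi\in\{0,1\}^B$ uniformly. Use $B$ phases of $\lfloor T/B\rfloor$ rounds, followed by zero losses. In phase $b$, every learner receives

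$$f_b(x,p)=\Big(\sum_{j\le b}\big(x_j-\tfrac\epsilon8\chi_j\big)^2+\sum_l\big(p_l-\tfrac1{2S}\big)^2\Big)^{1/2}.$$

These losses are convex and 1-Lipschitz, and they vanish at a common point of $\mathcal K$.

For a vertex with cube part $\frac\epsilon8\sigma$, define its *score* in phase $b$ as

$$\sum_{j=1}^b\frac1j\,\mathbf 1[\sigma_{b+1-j}\ne\chi_{b+1-j}].$$

Call it *good* if it has been obtained by the end of phase $b$ and has score at most $1/4$. We count $x_0$ as obtained in phase 1.

An answer obtained $j$ phases earlier is independent of the latest $j$ bits. To be good, it must disagree with at most $j/4$ of them. By Hoeffding's inequality, this has probability at most $e^{-j/8}$. Since $\sum_{j\ge0}e^{-j/8}<9$, the expected numbers of good vertices, summed over phases, total at most $9(Q+1)\le BS/8$. In expectation, at least $B/2$ phases thus have at most $S/4$ good vertices.

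In such a phase, write a decision as a convex combination of obtained vertices. There are two cases.

- If good vertices carry weight at most $1/2$, the average score is at least $1/8$. This average equals $\frac8\epsilon\sum_j\frac1j|x_{b+1-j}-\frac\epsilon8\chi_{b+1-j}|$. By Cauchy–Schwarz, it is at most $\frac8\epsilon\cdot\frac\pi{\sqrt6}f_b$.
- Otherwise, $p$ has mass at least $1/4$ on at most $S/4$ coordinates. Hence $f_b\ge(1/4-1/8)/\sqrt{S/4}$.

In both cases $f_b\ge\epsilon/100$. The expected regret is at least $n\cdot\frac B2\cdot\frac T{2B}\cdot\frac\epsilon{100}=Q\epsilon/400$. Some fixed $\chi$ attains this bound. □

For the third term, we adapt the hidden chain and decoy ball that Weibel et al. (2026) use for sequential calls. As in Nemirovski (1994), a whole round of parallel queries will advance the chain by only one link. A window length $J$ trades regret against width.

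**Lemma 11.** *Some instance forces $\mathbb ER_T(i)\gtrsim n\min\{T^{3/4},\ \ell^{-1/4}w^{1/2}T^{1/4}\}$.*

*Proof.* Let $J=\lfloor\min\{\sqrt T,\,w/(5\sqrt{\ell T})\}\rfloor$. If $J=0$, Lemma 9 suffices. Otherwise it is enough to force regret $\gtrsim n\sqrt{JT}$.

*The instance.* Put

$$\beta=\frac1{4\sqrt T},\qquad \alpha=J\beta,\qquad \epsilon=\frac{\beta\sqrt J}8,\qquad \varsigma=2\sqrt{\ell/m}.$$

Draw $s_1,\dots,s_{T+1}$ independently and uniformly from $\{\pm m^{-1/2}\}^m$. Fix a finite set $\mathcal N$ of unit vectors with $\max_{o\in\mathcal N}\langle\zeta,o\rangle\ge\|\zeta\|/2$ for all $\zeta$. For $j\le T+1$, define

$$a_j=\beta\sum_{l<j}s_l-\alpha s_j,\qquad \mathcal V_j=a_j+8\alpha\varsigma(T+1-j)\,\mathcal N .$$

Let $\mathcal K$ be the hull of the list $0,\mathcal V_1,\dots,\mathcal V_{T+1}$, with each $\mathcal V_j$ ordered according to a fixed order on $\mathcal N$. Use the oracle of Lemma 8. Losses vanish before round $J$. In round $t\ge J$, all learners receive

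$$f_t(x)=\max\{0,\,2\epsilon-\langle q_t,x\rangle\},\qquad q_t=\frac1{2\sqrt J}\sum_{l=t-J+1}^ts_l .$$

If the $s_l$ were orthonormal, we would have $\|a_j\|^2\le1/8$, $\|q_t\|=1/2$, $\langle q_t,a_{T+1}\rangle=4\epsilon$, and $\langle q_t,a_j\rangle\le0$ for $j\le t$. As $m\to\infty$, their Gram matrix tends to the identity in probability, and $\varsigma\to0$. Fix $m$ so large that, with probability at least $0.9$, the following hold for all $t\ge J$:

- $\mathcal K$ lies in the ball of radius $1/2$ around $0$, and $\|q_t\|\le1$;
- $f_t(a_{T+1})=0$;
- $\langle q_t,x\rangle\le\epsilon$ for every $x\in\mathcal V_1\cup\dots\cup\mathcal V_t$.

Call such a draw *regular*. It gives a valid instance, since the Gaussian width is then at most

$$\tfrac12\sqrt{2\ln(T+2)}+8\alpha\varsigma T\sqrt m\le5J\sqrt{\ell T}\le w .$$

*One link per round.* Consider a modified run in which the oracle of round $t$ searches only $0,\mathcal V_1,\dots,\mathcal V_{t+1}$. (Extend the algorithm arbitrarily to transcripts on which it is undefined.) By induction, all queries of round $t$ are functions of the seed and $s_1,\dots,s_t$.

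By Hoeffding's inequality and a union bound, with probability at least $1-2nT(T+1)e^{-2\ell}\ge0.95$, every query $\zeta$ of every round $t$ satisfies $|\langle\zeta,s_l\rangle|\le\varsigma\|\zeta\|$ for all $l>t$. On this event, for $j>t+1$,

$$\langle\zeta,a_j-a_{t+1}\rangle\le\big(\beta(j-t-1)+2\alpha\big)\varsigma\|\zeta\|\le3\alpha\varsigma(j-t-1)\|\zeta\| .$$

The larger radius of $\mathcal V_{t+1}$ gives it an advantage over $\mathcal V_j$ of at least $4\alpha\varsigma(j-t-1)\|\zeta\|$. So $\mathcal V_j$ contains no maximizer when $\zeta\ne0$. For $\zeta=0$, both oracles return $0$. The true and modified runs therefore coincide.

*The regret.* By averaging, some regular draw has the two runs coincide with probability at least $0.85$ over the seed. In that event, Lemma 8 places each decision of round $t$ in the hull of $0,\mathcal V_1,\dots,\mathcal V_t$. Its loss is then at least $\epsilon$ for every $t\ge J$. Losses are nonnegative and $a_{T+1}\in\mathcal K$ has zero loss. Thus

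$$\mathbb ER_T(i)\ge0.85\,n(T-J+1)\epsilon\gtrsim n\sqrt{JT}.\qquad\square$$

**Proof of Theorem 2.** Take the largest of the bounds in Lemmas 9, 10 and 11, and restore the scales $L$ and $D$. □

## 5. Conclusion

We have shown that simultaneous oracle calls in a network can be pooled to beat the $nT^{3/4}$ regret of D-OCG and its successors, with one call per learner and round. On networks of polylogarithmic diameter, the resulting rate is minimax optimal in $n$, $T$ and $w$, up to logarithmic factors. Optimality is over all sets of a given width in arbitrary dimension, and particular sets can be easier (Garber & Hazan, 2016). Two questions remain open: the exact rate on graphs of large diameter when $\sqrt{T/\Delta}<w<T$, and whether distant workers can be used equally well with short messages.
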